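# The Distance to Stable Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inclusion governed by a closed convex process is 'stably consistent' when it remains solvable under all small perturbations of its data. In infinite dimensions a solvable inclusion may be far from every stably consistent one. We measure how far, for processes between separable Hilbert spaces. For a process with finite deficiency and nonnegative index, the answer is just the distance to consistency. For any other process it is at least the larger of that distance and an 'essential modulus'. Equality holds for conic linear systems built from positive cones in $L_2$, second-order cones and semidefinite cones of Hilbert–Schmidt operators. A dual formula gives the distance to stable inconsistency. For arbitrary cones equality can fail: along a family of cones indexed by trees, the distance is not even Borel measurable.

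**Mathematics Subject Classifications (2020):** Primary: 90C31, 47A53; Secondary: 90C48, 46A30.

**Key words:** convex process, conic linear system, distance to surjectivity, essential minimum modulus, index, homogenization.

## 1. Introduction

Any square matrix becomes surjective after an arbitrarily small perturbation. Operators on Hilbert space behave differently: nothing at distance less than 1 from the unilateral shift is surjective. For a bounded operator $F$ between separable Hilbert spaces, the distance to the surjective operators is zero if $F$ has a range of finite codimension and a nonnegative index. Otherwise it equals the *essential minimum modulus*, the infimum of $\liminf\|Fx_n\|$ over weakly null sequences of unit vectors. Formulas of this kind go back to Bouldin [3] (see also [16]). We look for their counterpart in the presence of inequalities.

Let $X$ and $Y$ be separable real Hilbert spaces. Let $\Phi\colon X\to Y$ be a *closed convex process*, that is, a set-valued map whose graph $\operatorname{gph}\Phi$ is a closed convex cone containing the origin. Given $b\in Y$, consider the inclusion

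$$b\in\Phi(x),\quad x\in X. \tag{1.1}$$

We perturb it to $b+y\in(\Phi+A)(x)$, where $A\in L(X,Y)$ and $y\in Y$. The size of the perturbation is $\|A\|\vee\|y\|$, where $\vee$ denotes max. Write $\rho(\Phi,b)$ for the distance to inconsistency and $\gamma(\Phi,b)$ for the distance to consistency. The inclusion is *stably consistent* if $\rho(\Phi,b)>0$, and *stably inconsistent* if $\gamma(\Phi,b)>0$.

Renegar [14] based his condition measure for conic linear systems on these distances. They were studied further in [6], and Lewis [10] computed $\rho$ for all closed convex processes between Banach spaces (see [5, 11] for extensions). The resulting bound $\|b\|/\rho(\Phi,b)$ on the size of a solution is useful only for stably consistent inclusions. How far must we move the data to reach one? We define

$$\gamma^\circ(\Phi,b)=\inf\{\|A\|\vee\|y\| : \rho(\Phi+A,b+y)>0\},$$

$$\rho^\circ(\Phi,b)=\inf\{\|A\|\vee\|y\| : \gamma(\Phi+A,b+y)>0\},$$

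with $\inf\emptyset=+\infty$. For regular cones in finite dimensions the question hardly arises, since the ill-posed instances form the common boundary of the two stable classes (see [1, §1.1] for homogeneous systems). By contrast, the system $x=b$, $x\geqslant0$ in $\ell_2$ is consistent for every $b\geqslant 0$, and yet has $\gamma^\circ=1$.

Our main result, Theorem 6.1, shows that $\gamma^\circ=\gamma$ under a condition of Fredholm type. Otherwise $\gamma^\circ\geqslant\gamma\vee e(\Phi)$, where $e(\Phi)$ extends the essential minimum modulus to processes. Equality holds when the graph is what we call a 'damping cone', a class covering infinite linear, second-order cone and semidefinite programs. There is a dual statement for $\rho^\circ$. We recover the operator formula above as a special case, and a final example shows why some condition on the cone is needed.

## 2. Homogenization

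Following [10], we give $X\times\mathbf R$ the norm $\|x\|+|t|$ and define

$$\Phi_b(x,t)=\begin{cases}\Phi(x)-tb&\text{if }t\geqslant0,\\ \emptyset&\text{if }t<0.\end{cases}\tag{2.1}$$

Each $G\in L(X\times\mathbf R,Y)$ has the form $G(x,t)=Ax-ty$. Then $\|G\|=\|A\|\vee\|y\|$ and $\Phi_b+G=(\Phi+A)_{b+y}$.

To treat $\Phi_b$ and its adjoint together, we consider closed convex processes $\Psi\colon Z\to W$ between spaces of the following kind.

- $Z$ is a separable Hilbert space $Z_0$, or $Z_0\times\mathbf R$ with the sum norm.
- $W$ is a separable Hilbert space $W_0$, or $W_0\times\mathbf R$ with the max norm.

The norm of a map in $L(Z,W)$ is then the largest of the norms of its blocks. We write $B_Z$ for the closed unit ball of $Z$, and set

$$m(\Psi)=\inf\{\|w\| : w\in\Psi(z),\ \|z\|=1\},\qquad s(\Psi)=\inf\{\|G\| : \Psi+G\text{ surjective}\}.$$

The *adjoint* is defined by

$$z^*\in\Psi^*(w^*)\iff\langle z^*,z\rangle\leqslant\langle w^*,w\rangle\ \text{ for all }(z,w)\in\operatorname{gph}\Psi .$$

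Thus $(\Psi+G)^*=\Psi^*+G^*$ and $\operatorname{gph}\Psi^{**}=-\operatorname{gph}\Psi$. We abbreviate $(\Phi_b)^*$ to $\Phi_b^*$. The three assertions of the next result come from [2], [15] and [10, Thm 4.5] respectively.

THEOREM 2.2. *For any closed convex process $\Psi\colon Z\to W$ between Banach spaces,*

$$m(\Psi^*)=\sup\{r\geqslant0 : rB_W\subset\Psi(B_Z)\}.$$

*This number is positive exactly when $\Psi$ is surjective. For $\Psi=\Phi_b$ it equals $\rho(\Phi,b)$.*

PROPOSITION 2.3 (Reduction to surjectivity).

$$\rho(\Phi,b)=m(\Phi_b^*),\quad \gamma(\Phi,b)=m(\Phi_b),\quad \gamma^\circ(\Phi,b)=s(\Phi_b),\quad \rho^\circ(\Phi,b)=s(\Phi_b^*).$$

*Proof.* The first and third equations follow from Theorem 2.2.

A perturbed inclusion is consistent exactly when $0\in(\Phi_b+G)(x,1)$ for some $x$. For $z\neq0$, the least norm of a map with $Gz=-w$ is $\|w\|/\|z\|$, and it is attained with rank at most one. So $\gamma(\Phi,b)$ is the infimum of this ratio over the points of $\operatorname{gph}\Phi_b$ with $t>0$. These points are dense in the graph, which gives the second equation.

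Finally, Theorem 2.2 applied to the adjoint shows that $m(\Phi_b+G)>0$ exactly when $\Phi_b^*+G^*$ is surjective. Since $G\mapsto G^*$ is a surjective isometry, the last equation follows. □

It remains to compute $s(\Psi)$.

## 3. Deficiency and Index

Since $Z$ is reflexive, the convex set $\Psi(B_Z)$ is closed. Denote its support function by

$$q_\Psi(w^*)=\sup\{\langle w^*,w\rangle : w\in\Psi(B_Z)\}.$$

By Theorem 2.2, $\Psi$ is surjective exactly when $q_\Psi$ is bounded away from zero on the unit sphere.

We say $\Psi$ has *finite deficiency* if $\Psi(Z)+F=W$ for some finite-dimensional subspace $F$. Condition (iii) below is a form of the 'partial sequential normal compactness' of [13].

LEMMA 3.1. *The following are equivalent:*

(i) *$\Psi$ has finite deficiency;*

(ii) *$\Psi(B_Z)+B_F$ is a neighbourhood of zero for some finite-dimensional subspace $F$;*

(iii) *no weakly null sequence of unit functionals satisfies $q_\Psi(w_n^*)\to0$.*

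*If these conditions hold and the range of $\Psi$ is dense, then $\Psi$ is surjective.*

*Proof.* Under (i) the set in (ii) is closed, convex and absorbing, so it is a neighbourhood of zero. Under (ii) there is $c>0$ such that $q_\Psi(w^*)+\|w^*|_F\|\geqslant c\|w^*\|$ for all $w^*$, and (iii) follows.

Suppose (i) fails, and choose increasing finite-dimensional subspaces $F_n$ with dense union. The closed convex set $\Psi(B_Z)+B_{F_n}$ does not contain $n^{-1}B_W$. Separation gives unit functionals with $q_\Psi(w_n^*)+\|w_n^*|_{F_n}\|\leqslant1/n$, so (iii) fails.

Lastly, suppose (iii) holds but $\Psi$ is not surjective. Then some unit functionals with $q_\Psi(w_n^*)\to0$ converge weakly to a limit $w^*\neq0$. Lower semicontinuity gives $q_\Psi(w^*)=0$, so the range lies in a half-space. □

We have $q_\Psi(w^*)\leqslant q_{\Psi+G}(w^*)+\|G^*w^*\|$. Hence, by (iii), compact perturbations preserve finite deficiency.

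For the rest of this section and in the next, we write

$$K=\operatorname{gph}\Psi,\qquad E=K-K,\qquad R_G(z,w)=w+Gz,$$

and give $Z\times W$ the sum norm. The range of $\Psi+G$ is $R_G(K)$. When $\Psi$ has finite deficiency, its *index* is

$$\operatorname{ind}\Psi=\dim\{z:(z,0)\in E\}-\operatorname{codim}\bigl(\Psi(Z)-\Psi(Z)\bigr)\in\mathbf Z\cup\{+\infty\}.$$

LEMMA 3.2 (Stability of the index). *If $\Psi+tG$ has finite deficiency for all $t\in[0,1]$, then its index does not depend on $t$.*

*Proof.* Give $E$ the norm $\inf\{\|k\|+\|k'\| : u=k-k',\ k,k'\in K\}$. Since $K$ is closed, absolutely convergent series converge in this norm, so $E$ is a Banach space. The operators $R_{tG}|_E$ depend continuously on $t$. Their ranges have finite codimension and are therefore closed, and their indices are those of $\Psi+tG$. The index of a semi-Fredholm operator is locally constant [8, Thm IV.5.17]. □

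We call $\Psi$ *nonlinear* if $K$ is not a subspace. Adding a linear map does not affect this property.

LEMMA 3.3. *If $\Psi$ is nonlinear and $\Psi+G$ is surjective, then $\|G\|\geqslant m(\Psi)$ and $\operatorname{ind}(\Psi+G)\geqslant1$.*

*Proof.* Choose $k\in K$ with $-k\notin K$, and then $k'\in K$ with $R_Gk'=-R_Gk$. The point $k+k'\in K$ is nonzero and has the form $(z,-Gz)$. Both claims follow. □

PROPOSITION 3.4 (Finite-rank repair). *Suppose $\Psi$ has finite deficiency and $\operatorname{ind}\Psi\geqslant1$. For any real $r>m(\Psi)$ there is a finite-rank map $G$ with $\|G\|<r$ such that $\Psi+G$ is surjective.*

*Proof.* Choose a dense sequence $(k_n)$ in $K\cap B_{Z\times W}$, and a point $k_*=(z_*,w_*)\in K$ with $\|w_*\|<r\|z_*\|$. For large $\lambda$, the point

$$k=(z,w)=\lambda k_*+\sum_n2^{-n}k_n$$

satisfies $\|w\|<r\|z\|$. Since $k-2^{-n}k_n\in K$, the cone $K+\mathbf Rk$ contains every $-k_n$. Its closure therefore contains $E$.

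Take $G_0$ of rank at most one with $G_0z=-w$ and $\|G_0\|<r$. Let $f_1,\dots,f_d$ be a basis of a complement $F$ of $R_{G_0}(E)$. By Lemma 3.2, the kernel of $R_{G_0}|_E$ has dimension at least $d+1$. It thus contains independent vectors $k,u_1,\dots,u_d$, and their $Z$-components $z,z_1,\dots,z_d$ are also independent.

Choose $G_1\in L(Z,F)$ with $G_1z=0$ and $G_1z_i=f_i$. Put $G=G_0+tG_1$, with $t>0$ so small that $\|G\|<r$. Then $R_Gu_i=tf_i$, and $R_G$ agrees with $R_{G_0}$ modulo $F$, so $R_G(E)=W$. Since $R_Gk=0$, the range $R_G(K)=R_G(K+\mathbf Rk)$ is dense. Now apply Lemma 3.1. □

## 4. The Essential Modulus

An *oscillation* of a closed convex cone $K$ is a weakly null sequence $(u_n)$ such that, for some fixed $k\in K$, we have $k+u_n\in K$ for all $n$. Subsequences and positive multiples of oscillations are again oscillations.

DEFINITION 4.1 (Essential modulus).

$$e(\Psi)=\inf\{\liminf\|w_n\| : (z_n,w_n)\text{ an oscillation of }\operatorname{gph}\Psi,\ \|z_n\|\to1\}.$$

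For a bounded operator this is the essential minimum modulus. Directly from the definition,

$$e(\Psi+G)\geqslant e(\Psi)-\|G\|.\tag{4.2}$$

PROPOSITION 4.3 (Persistence of deficiency). *Either every process $\Psi+G$ with $\|G\|<e(\Psi)$ has finite deficiency, or none has.*

*Proof.* Suppose first that $\Psi$ has finite deficiency but $\Psi+G$ does not, where $\|G\|<e(\Psi)$. Choose weakly null unit functionals with $q_{\Psi+G}(w_n^*)\to0$. Their $W_0$-components $y_n$ are weakly null, with $\|y_n\|\to1$ and $\langle w_n^*,y_n\rangle\to1$.

By Lemma 3.1(ii) we can write $y_n=w_n+f_n$, with $(z_n,w_n)$ bounded in $K$ and $(f_n)$ bounded in a finite-dimensional space. Pass to a subsequence along which $(f_n)$ converges, $(z_n,w_n)$ converges weakly to some $(z,w)\in K$, and $\|z_n-z\|$ converges to some $\zeta$. Then $w_n-w-y_n\to0$ in norm.

If $\zeta>0$, the oscillation $\zeta^{-1}(z_n-z,w_n-w)$ shows $e(\Psi)\leqslant1/\zeta$. So in every case $\|G\|\zeta<1$. But

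$$\|z_n\|\,q_{\Psi+G}(w_n^*)\geqslant\langle w_n^*,w_n+Gz_n\rangle=\langle w_n^*,y_n+G(z_n-z)\rangle+o(1)\geqslant1-\|G\|\zeta+o(1),$$

and the left-hand side tends to zero. This is a contradiction.

Conversely, suppose $\Psi+G$ has finite deficiency and $\|G\|<e(\Psi)$. By (4.2), the essential modulus is at least $e(\Psi)-\|G\|>0$ on the whole segment from $\Psi+G$ to $\Psi$. Applying the first part finitely many times along this segment shows that $\Psi$ has finite deficiency. □

This will give a lower bound on $s(\Psi)$. For an upper bound we must superpose the terms of an oscillation. Convexity permits this with summable weights, but we need square-summable ones. Let $\mathcal A$ be the set of finitely supported sequences $a\geqslant0$ with $\sum a_n^2\leqslant1$.

DEFINITION 4.4 (Damping). A closed convex cone $K$ *damps* a weakly null sequence if, for each $\eta>0$, every subsequence has a further subsequence $(v_n)$ such that, for some $k\in K$,

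$$\operatorname{dist}\Bigl(k+\sum a_nv_n,\ K\Bigr)\leqslant\eta\quad\text{for all }a\in\mathcal A.\tag{4.5}$$

We call $K$ a *damping cone* if it damps all its oscillations.

Inequality (4.5) survives passing to a subsequence, and adding a point of $K$ to $k$. Isomorphisms preserve damping cones.

We also use a familiar consequence of the Gram–Schmidt procedure. A weakly null sequence in Hilbert space has a subsequence that differs from an orthogonal sequence by errors of arbitrarily small total norm. The new sequence can be taken orthogonal to any given finite set.

PROPOSITION 4.6 (Repair by oscillation). *If $\operatorname{gph}\Psi$ is a damping cone, then $s(\Psi)\leqslant m(\Psi)\vee e(\Psi)$.*

*Proof.* Fix reals $r>m(\Psi)\vee e(\Psi)$ and $0<\varepsilon<1$, and put $\eta=\varepsilon/(6r+12)$. Choose an oscillation $v_n=(z_n,w_n)$ with $\|z_n\|\to1$ and $\limsup\|w_n\|<r$. We may assume (4.5) holds for some $k=(z,w)\in K$. Since $r>m(\Psi)$, we may add a suitable large point of $K$ to $k$ to ensure $\|w\|<r\|z\|$. Choose a unit functional $z^*$ with $\langle z^*,z\rangle=\|z\|$.

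Any scalar components of $v_n$ tend to zero. So, after passing to a further subsequence, we can find points $\tilde v_n=(x_n,y_n)\in Z_0\times W_0$ such that:

- $\sum\|v_n-\tilde v_n\|\leqslant\eta$;
- the $x_n$ are orthonormal, and orthogonal to the $Z_0$-components of $z$ and $z^*$;
- the $y_n$ have norm at most $r$, and are orthogonal to each other and to the $W_0$-component of $w$.

Let $(f_j)$ be an orthonormal basis of $W$ for its Euclidean norm. Define $G=G_0+G_1+G_2$, where

$$G_0=-\frac{\langle z^*,\cdot\rangle}{\|z\|}\,w,\qquad G_1=-\sum_n\langle x_n,\cdot\rangle y_n,\qquad G_2=\varepsilon\sum_j\langle x_{2j-1}-x_{2j},\cdot\rangle f_j .$$

The only nonzero block of $G_1$ is the one from $Z_0$ to $W_0$, and it forms an orthogonal direct sum with the corresponding block of $G_0$. Hence $\|G_0+G_1\|\leqslant r$. It follows that $\|G\|\leqslant r+2\varepsilon$ and $\|R_G\|\leqslant r+2$. By construction,

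$$R_Gk=0,\qquad R_G\tilde v_{2j-1}=\varepsilon f_j,\qquad R_G\tilde v_{2j}=-\varepsilon f_j .$$

Given a finite sum $f=\sum c_jf_j$ with $\sum c_j^2\leqslant1$, define $a\in\mathcal A$ by $a_{2j-1}=c_j^+$ and $a_{2j}=c_j^-$. Then $R_G$ maps $k+\sum a_n\tilde v_n$ to $\varepsilon f$. This point lies within $3\eta$ of a point of $K$, whose $Z$-component has norm at most $M=\|z\|+1+3\eta$. The Euclidean unit ball of $W$ contains $2^{-1/2}B_W$, so every unit functional satisfies

$$M\,q_{\Psi+G}(w^*)\geqslant\frac{\varepsilon}{\sqrt2}-3\eta(r+2)=\frac{\varepsilon}{\sqrt2}-\frac{\varepsilon}{2}>0 .$$

Thus $\Psi+G$ is surjective. □

THEOREM 4.7 (Distance to surjectivity). *Let $\Psi\colon Z\to W$ be a nonlinear closed convex process, with $Z$ and $W$ as in Section 2.*

(i) *If $\Psi$ has finite deficiency and $\operatorname{ind}\Psi\geqslant1$, then $s(\Psi)=m(\Psi)$, and finite-rank perturbations suffice.*

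(ii) *Otherwise no compact perturbation of $\Psi$ is surjective, and $s(\Psi)\geqslant m(\Psi)\vee e(\Psi)$. Equality holds if the graph is a damping cone.*

*Proof.* Lemma 3.3 gives $s(\Psi)\geqslant m(\Psi)$, so (i) follows from Proposition 3.4.

Suppose $\Psi+G$ is surjective, where either $G$ is compact or $\|G\|<e(\Psi)$. By Lemma 3.1 or Proposition 4.3, each $\Psi+tG$ with $0\leqslant t\leqslant1$ has finite deficiency. Lemmas 3.2 and 3.3 then give $\operatorname{ind}\Psi\geqslant1$, so we are in case (i). This proves the first two claims of (ii), and Proposition 4.6 proves the last. □

## 5. Damping Cones

We next show that the usual cones of optimization are damping. By the Gram–Schmidt remark, a weakly null sequence in Hilbert space with $\limsup\|u_n\|<c$ has a subsequence $(v_n)$ satisfying

$$\Bigl\|\sum a_nv_n\Bigr\|\leqslant c\quad\text{for all }a\in\mathcal A.\tag{5.1}$$

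The following criterion adapts the subsequence splitting argument of Kadec and Pełczyński [7].

LEMMA 5.2 (Truncation). *Let $K$ be a closed convex cone in a Hilbert space $H$. Suppose maps $T_N\colon H\to H$, not necessarily linear, satisfy*

$$\|T_Nu\|\leqslant\|u\|,\qquad\|T_Mu-T_Nu\|^2=\|T_Mu\|^2-\|T_Nu\|^2\quad(M\geqslant N).$$

*Then $K$ is a damping cone, provided that each of its oscillations $(v_n)$ has these two properties:*

(a) *if $N$ is fixed and $T_Nv_n\to v$ weakly, then $K$ damps $(T_Nv_n-v)$;*

(b) *$v_n-T_nv_n\to0$ weakly, and $\operatorname{dist}(v_n-T_nv_n,K)\to0$.*

*Proof.* Take an oscillation $(v_n)$ and $\eta>0$. By a diagonal argument we may assume that, for each $N$, the sequence $(T_Nv_n)$ converges weakly and $c_N=\lim_n\|T_Nv_n\|^2$ exists. The numbers $c_N$ increase to a finite limit $c$. Fix $N$ with $c-c_N<\eta^2$, and let $v$ be the weak limit of $T_Nv_n$.

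Passing to a further subsequence, we can arrange $\|T_nv_n\|^2\leqslant c+1/n$. Then $\limsup\|T_nv_n-T_Nv_n\|<\eta$. Write

$$v_n=(T_Nv_n-v)+(v_n-T_nv_n)+(T_nv_n-T_Nv_n+v).$$

The first two terms are weakly null, and hence so is the third. In particular $\|v\|<\eta$, so the upper limit of the norm of the third term is less than $2\eta$.

Now take three successive subsequences. By (a), the first term can be made to satisfy (4.5). By (b), the distances from the second term to $K$ can be made to sum to at most $\eta$. The third term can be made to satisfy (5.1) with constant $2\eta$. Since distance to $K$ is sublinear, the sum satisfies (4.5) with $4\eta$ in place of $\eta$. □

THEOREM 5.3 (Examples of damping cones). *The following closed convex cones in Hilbert space are damping:*

(i) *any cone with nonempty interior relative to its closed linear span;*

(ii) *any finite or countable product of damping cones, in the Hilbert direct sum;*

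(iii) *the positive semidefinite cone in the space of self-adjoint Hilbert–Schmidt operators on $\ell_2$;*

(iv) *the cone of nonnegative functions in $L_2(\mu)$, for $\sigma$-finite $\mu$.*

*Proof.* Part (i) follows from (5.1), taking for $k$ a large multiple of a relative interior point. For the other parts we apply Lemma 5.2 to an oscillation with $k+v_n\in K$.

(ii) Let $T_N$ be the projection onto the first $N$ factors. Then $(T_Nv_n)$ is a finite sum of oscillations of the factors, and taking successive subsequences gives (a). The orthogonal projections $I-T_n$ tend strongly to zero and map $K$ into itself. Hence $(I-T_n)v_n$ is weakly null and lies within $\|(I-T_n)k\|\to0$ of $K$. This gives (b).

(iii) Let $P_N$ be the projection onto the first $N$ coordinates of $\ell_2$, put $Q_N=I-P_N$, and define $T_Nu=u-Q_NuQ_N$. These maps are increasing orthogonal projections, and (b) follows as in (ii).

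For (a), fix $N$ and write $P=P_N$. By (5.1) we need only consider operators $u=T_Nu$ with $\|u\|\leqslant c$. With $B=PuQ_N$ and any $\lambda>0$, we have

$$(\lambda+c)P+u+\lambda^{-1}B^*B=(cP+PuP)+\lambda^{-1}(\lambda P+B)^*(\lambda P+B)\in K .$$

So $(\lambda+c)P+u$ lies within $c^2/\lambda$ of $K$, and (a) follows on taking $\lambda$ large.

(iv) After a change of density we may assume $\mu$ is a probability measure. Define $T_Nu=u\mathbf 1_{\{|u|\leqslant N\}}$. The sets $S_n=\{|v_n|>n\}$ have measure tending to zero, and $v_n\mathbf 1_{S_n}\geqslant-k\mathbf 1_{S_n}$. This gives (b).

For (a), the functions $g_n=T_Nv_n-v$ are weakly null and bounded in absolute value by $2N$. From any subsequence, extract one satisfying (5.1) with $c=3N$. Thin it out inductively so that

$$\Bigl|\int\Bigl(\sum_{i<n}a_ig_i\Bigr)^3g_n\,d\mu\Bigr|\leqslant2^{-n}\quad\text{for all }a\in\mathcal A .$$

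This is possible because at each step the cubes form a bounded subset of a finite-dimensional space. Now apply the inequality

$$(p+h)^4\leqslant p^4+4p^3h+8p^2h^2+3h^4$$

with $p=\sum_{i<n}a_ig_i$ and $h=a_ng_n$, integrate, and sum over $n$. We find that $g=\sum a_ng_n$ satisfies $\int g^4\,d\mu\leqslant4+11c^4$. Hence, for any constant function $\lambda>0$,

$$\operatorname{dist}(\lambda+g,K)^2\leqslant\int_{\{|g|>\lambda\}}g^2\,d\mu\leqslant\frac{4+11c^4}{\lambda^2},$$

and (a) follows. □

## 6. Distance to Stability

We return to the inclusion (1.1) for our main result.

THEOREM 6.1 (Stable consistency and inconsistency). *Let $X$ and $Y$ be separable Hilbert spaces, let $\Phi\colon X\to Y$ be a closed convex process, and let $b\in Y$.*

(i) *If $\Phi$ has finite deficiency and $\operatorname{ind}\Phi\geqslant0$, then $\gamma^\circ(\Phi,b)=\gamma(\Phi,b)$. Otherwise*

$$\gamma^\circ(\Phi,b)\geqslant\gamma(\Phi,b)\vee e(\Phi),$$

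*with equality if $\operatorname{gph}\Phi$ is a damping cone.*

(ii) *If $\Phi^*$ has finite deficiency and $\operatorname{ind}\Phi^*\geqslant1$, then $\rho^\circ(\Phi,b)=\rho(\Phi,b)$. Otherwise*

$$\rho^\circ(\Phi,b)\geqslant\rho(\Phi,b)\vee e(\Phi^*),$$

*with equality if $\operatorname{gph}\Phi^*$ is a damping cone.*

*Proof.* From (2.1) we calculate

$$\Phi_b^*(v)=\Phi^*(v)\times(-\infty,-\langle v,b\rangle]\quad(v\in Y).$$

So the graphs of $\Phi_b$ and $\Phi_b^*$ are isomorphic images of $\operatorname{gph}\Phi\times\mathbf R_+$ and $\operatorname{gph}\Phi^*\times\mathbf R_+$. Both processes are therefore nonlinear, and they inherit the damping property by Theorem 5.3.

The scalar component of an oscillation tends to zero, so $e(\Phi_b)=e(\Phi)$ and $e(\Phi_b^*)=e(\Phi^*)$. Finite deficiency is also unaffected in each case. The linear span of the graph of $\Phi_b^*$ has a free last coordinate, so $\operatorname{ind}\Phi_b^*=\operatorname{ind}\Phi^*$. In the span of the graph of $\Phi_b$, the variable $t$ adds one dimension either to the kernel or to the range, so $\operatorname{ind}\Phi_b=\operatorname{ind}\Phi+1$. Now combine Proposition 2.3 and Theorem 4.7. □

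The two essential moduli do not depend on $b$, and compact perturbations leave them unchanged.

If $\Phi$ is a bounded operator, then stable consistency means surjectivity. Moreover $\gamma\leqslant e(\Phi)$, and $\gamma=0$ in the first case of (i). We thus recover the formula with which we began.

EXAMPLE 6.2 (Conic linear systems). Given $A\in L(X,Y)$ and closed convex cones $C_X\subset X$ and $C_Y\subset Y$, the system

$$b-Ax\in C_Y,\quad x\in C_X$$

corresponds to the process $\Phi(x)=Ax+C_Y$ with domain $C_X$. The graphs of $\Phi$ and $\Phi^*$ are isomorphic images of $C_X\times C_Y$ and of the product of the dual cones.

Call a cone *standard* if it is a finite or countable product of cones of the following types: closed subspaces, finite-dimensional closed convex cones, second-order cones $\{(x,t):\|x\|\leqslant t\}$, and the cones of Theorem 5.3(iii) and (iv). Standard cones are damping, and their duals are standard. So when $C_X$ and $C_Y$ are standard, Theorem 6.1 determines both $\gamma^\circ$ and $\rho^\circ$ exactly.

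For infinite linear and semidefinite programs the two cases of part (i) merge.

COROLLARY 6.3 (Linear and semidefinite programs). *In Example 6.2, suppose $X$ is infinite-dimensional, $C_X$ is one of the cones of Theorem 5.3(iii) and (iv), and $C_Y$ is standard. Then*

$$\gamma^\circ(\Phi,b)=\gamma(\Phi,b)\vee e(\Phi).$$

*Proof.* It suffices to show that finite deficiency forces $e(\Phi)=0$. The cone $C_X$ is self-dual and contains a weakly null sequence of unit vectors $p_n$. By Lemma 3.1(ii) we can write $-Ap_n=y_n+f_n$, with $(x_n,y_n)$ bounded in $\operatorname{gph}\Phi$ and $(f_n)$ bounded in a finite-dimensional space.

Then $(p_n+x_n,-f_n)\in\operatorname{gph}\Phi$. Along a subsequence, the second component converges in norm and the first converges weakly to some $x$. However,

$$\|p_n+x_n-x\|\geqslant\langle p_n,p_n+x_n-x\rangle\geqslant1-\langle p_n,x\rangle\to1 .$$

Hence $e(\Phi)=0$. □

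For the system $Ax=b$, $x\geqslant0$ with $X=\ell_2$, the negative part of any oscillation tends to zero in norm, by dominated convergence. The corollary then reads

$$\gamma^\circ=\inf_{x\geqslant0}\frac{\|Ax-b\|}{1+\|x\|}\ \vee\ \lim_{N\to\infty}\inf\{\|Ax\| : x\geqslant0,\ \|x\|=1,\ x_1=\dots=x_N=0\}.$$

For $A=I$ this gives $\gamma^\circ=1$, as claimed in the introduction.

In $L_2[0,1]$ it is not enough to test weakly null sequences lying in the cone. Take $C_Y=\{0\}$ and $A=I-P$, where $P$ is the orthogonal projection onto the closed span of the Rademacher functions. These functions form an oscillation of the positive cone, so $e(\Phi)=0$. On the other hand, weakly null nonnegative unit vectors $p_n$ tend to zero in $L_1$, and hence in $L_{4/3}$. Khintchine's inequality then gives $\|Ap_n\|\to1$.

Our last example shows that the damping assumption cannot be dropped. It codes trees by sequence spaces, a standard device in Banach space theory (see [4]).

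EXAMPLE 6.4 (Cones indexed by trees). Let $\mathcal S$ be the set of finite sequences of positive integers, with $\tau\preceq\sigma$ meaning that $\tau$ is an initial segment of $\sigma$. Put $H=\ell_2(\mathcal S)$. Let $X$ be the Hilbert space $H\times\mathbf R$, and let $Y=\ell_2$.

Let $\theta\subset\mathcal S$ be an infinite *tree*, that is, an infinite set closed under taking initial segments. Let $D\subset H$ be the bounded closed convex set with support function

$$h(x)=\sup_{\sigma\in\theta}\Bigl(\sum_{\tau\preceq\sigma}x_\tau^2\Bigr)^{1/2}.$$

Define $\Phi_\theta(x,\lambda)=\{0\}$ if $\lambda\geqslant0$ and $x\in\lambda D$, and let it be empty otherwise. Clearly $\gamma(\Phi_\theta,0)=0$. Also $e(\Phi_\theta)=0$, since $D$ contains an infinite orthonormal sequence. We claim that

$$\gamma^\circ(\Phi_\theta,0)=\begin{cases}0&\text{if }\theta\text{ has an infinite branch},\\+\infty&\text{otherwise.}\end{cases}$$

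If there is an infinite branch, then $D$ contains every vector of norm at most one supported on it. Restriction to the branch defines a map $A\in L(X,Y)$, and $\Phi_\theta+\varepsilon A$ is surjective for every $\varepsilon>0$.

Conversely, suppose $(\Phi_\theta+A)_y$ is surjective for some $A$ and $y$. Call a continuous seminorm on $H$ *singular* if its infimum over the unit sphere of each infinite-dimensional subspace is zero. Finite sums of singular seminorms are singular, because sums of strictly singular operators are strictly singular [12, §2.c].

Let $A_0=A|_H$, and let $F$ be the span of $A(0,1)$ and $y$. By Theorem 2.2, the set $A_0D+F$ is a neighbourhood of zero. So there is $c>0$ with $h(A_0^*v)\geqslant c\|v\|$ for all $v\in F^\perp$, and $h$ is not singular.

For $\sigma\in\theta$, let $h_\sigma(x)$ be the value of $h$ on the restriction of $x$ to $\{\tau:\sigma\preceq\tau\}$. Let $\sigma_1,\sigma_2,\dots$ be the immediate successors of $\sigma$ in $\theta$. Then

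$$h_\sigma(x)\leqslant|x_\sigma|+\sup_ih_{\sigma_i}(x),\qquad\sum_ih_{\sigma_i}(x)^2\leqslant\|x\|^2 .$$

Suppose every $h_{\sigma_i}$ is singular, and fix $N$. In any infinite-dimensional subspace we can successively choose orthonormal vectors $v_1,\dots,v_N$ and integers $0=i_0<\dots<i_N$ such that

$$h_{\sigma_i}(v_j)\leqslant1/N\quad\text{unless }i_{j-1}<i\leqslant i_j .$$

The vector $v=\sum v_j$ has norm $\sqrt N$, while $\sup_ih_{\sigma_i}(v)\leqslant2$. Hence $\sup_i h_{\sigma_i}$ is singular, and so is $h_\sigma$. Thus whenever $h_\sigma$ is not singular, some $h_{\sigma_i}$ is not singular either. Starting from the empty sequence, we obtain an infinite branch. This proves the claim.

For each $x$, the number $h(x)$ is a lower semicontinuous function of $\theta\in\{0,1\}^{\mathcal S}$. But the trees with an infinite branch do not form a Borel set [9, Thm 27.1]. So $\theta\mapsto\gamma^\circ(\Phi_\theta,0)$ is not Borel measurable. In particular, it cannot be recovered from the values $h(x)$ by any formula built from continuous operations and countable suprema, infima and limits.
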